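# Sharp conditions for the asymptotic normality of intermittent estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morvai and Weiss proved that an estimator of the conditional mean of a stationary process, evaluated along iterated recurrence times, is asymptotically normal. They assume a moment of order greater than two and that the conditional mean given $k$ past symbols converges at the rate $k^{-1/2-\epsilon}$. We show that a second moment and the rate $o((\log^*k)^{-1/2})$ suffice, and that no estimator at these times allows $o$ to be replaced by $O$. We then give an estimator which needs no rate at all and is asymptotically normal outside a set $S$ of indices with $\sum_{n\in S}1/n<\infty$. This bound on $S$ is also best possible among all estimators.

*2020 Mathematics Subject Classification.* 62G05, 60G25, 60G10, 60F05.

*Key words and phrases.* Intermittent estimation, stationary processes, stable convergence.

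## 1. Introduction

Once an estimator is known to be consistent for every stationary process, one may ask how much of this generality survives in a limit theorem for its error. This paper answers that question for a basic forward estimation scheme.

We first recall where the scheme comes from. Cover (1976) asked whether $P(X_{n+1}=1|X_0,\dots,X_n)$ can be estimated from $X_0,\dots,X_n$, with an error tending to zero almost surely, for all stationary ergodic binary processes. Bailey (1976) showed that it cannot, and Ryabko (1988) found a simpler proof. Morvai (2003) obtained a positive answer by estimating only at certain recurrence times $\lambda_0<\lambda_1<\dots$. His estimator $m_n$ is the average of the values observed just after $\lambda_0,\dots,\lambda_{n-1}$.

Morvai and Weiss (2021) studied $m_n$ as an estimator of $E(f(X_{\lambda_n+1})|X_0^{\lambda_n})$, where $X_m^n=(X_m,\dots,X_n)$ and $f$ is a real function on a countable alphabet. Consistency needs only $E|f(X_1)|<\infty$. Their main result, Theorem 2.16, says that $\sqrt n$ times the error has a mixed normal limit, provided that for some $\alpha,\epsilon>0$

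$$E|f(X_1)|^{2+2\alpha}<\infty\quad\text{and}\quad \sup_{m>k}|E(f(X_1)|X_{-k}^0)-E(f(X_1)|X_{-m}^0)|=O(k^{-1/2-\epsilon})\ \text{ almost surely.}\tag{1.1}$$

To our knowledge this is the best limit theorem available for the scheme. It suggests two problems.

**Problem 1** *How slowly may the conditional expectations in (1.1) converge without destroying asymptotic normality?*

**Problem 2** *With a suitable estimator, at how many of the times $\lambda_n$ can asymptotic normality be guaranteed when no rate is assumed?*

We solve both. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most one. For the first problem, the rate $o((\log^*k)^{-1/2})$ is sufficient for $m_n$, while $O((\log^*k)^{-1/2})$ is not sufficient for any estimator. For the second, one need only discard a set of indices whose reciprocals are summable, and any such set may have to be discarded. The positive results require only $Ef^2(X_1)<\infty$, and they assume neither ergodicity nor positive entropy.

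Several ingredients come from earlier work. The passage between forward and backward recurrence times is due to Morvai (2003), and we split the error into a martingale and a bias as Morvai and Weiss (2021) do. The variables $X_{\lambda_n+1}$ are conditionally identically distributed in the sense of Berti, Pratelli and Rigo (2004). That paper and Berti et al. (2009) give stable limit theorems for such sequences under hypotheses on the sequence and its predictive means. Our task is to control the bias from the underlying stationary process. Averaging the successors of a prescribed number of occurrences of one block goes back to Morvai, Yakowitz and Algoet (1997). The principle that an $L^2$-bounded martingale moves little at most scales was used for selective prediction by Drucker (2013) and Qiao and Valiant (2019).

Section 2 states four theorems, with remarks and examples. Section 3 proves them, using lemmas collected in the Appendix.

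## 2. Results

Throughout, $\{X_n\}_{n=-\infty}^\infty$ is a stationary process with values in a finite or countable alphabet $\mathcal X$, and $f:\mathcal X\to\mathbb R$ satisfies $Ef^2(X_1)<\infty$. For binary processes we take $\mathcal X=\{0,1\}$ and $f(x)=x$.

Put $\lambda_0=0$ and

$$\lambda_n=\lambda_{n-1}+\min\{t>0:X_t^{t+\lambda_{n-1}}=X_0^{\lambda_{n-1}}\}.$$

These times are almost surely finite by Poincaré recurrence. Write

$$w_n=X_0^{\lambda_n},\qquad \xi_n=X_{\lambda_n+1},\qquad M_n=E(f(\xi_n)|w_n),\qquad \sigma_n^2=E(f^2(\xi_n)|w_n)-M_n^2 .$$

The quantity to be estimated is $M_n$. An *estimator* is a sequence $e_n=e(w_n)$, where $e$ is a real function on words. Nothing is gained by letting $e$ depend on $n$, since $w_n$ determines $n$. The estimator of Morvai and Weiss and its sample variance are

$$m_n=\frac1n\sum_{j=0}^{n-1}f(\xi_j),\qquad s_n^2=\frac1n\sum_{j=0}^{n-1}(f(\xi_j)-m_n)^2 .$$

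By Lemma 4.1, $M_n$ converges almost surely to a limit $M_\infty$, and $\sigma_n$ converges almost surely to a limit $\tilde\eta$ with the same distribution as

$$\eta=\sqrt{E(f^2(X_1)|X_{-\infty}^0)-E(f(X_1)|X_{-\infty}^0)^2}.$$

**Definition 2.1.** An estimator $e_n$ is *asymptotically normal along* an infinite set $N$ of positive integers if, for every real $t$ and every event $H$,

$$\lim_{n\to\infty,\ n\in N}E\left(I_H\,e^{\mathrm it\sqrt n(e_n-M_n)}\right)=E\left(I_H\,e^{-t^2\tilde\eta^2/2}\right).\tag{2.1}$$

When $N$ consists of all positive integers we omit it.

*Remark 2.2.* This is stable convergence. By linearity and approximation, $I_H$ may be replaced by $I_He^{\mathrm is\tilde\eta}$. Hence, if $V_n\to\tilde\eta$ in probability and $H\subset\{\tilde\eta>0\}$, then along $N$

$$P\left(\{\sqrt n(e_n-M_n)<tV_n\}\cap H\right)\to\Phi(t)P(H),\tag{2.2}$$

where $\Phi$ is the standard normal distribution function. Taking $H=\Omega$ in (2.1), and $V_n^2=\frac1n\sum_{j<n}\sigma_j^2$ in (2.2), gives all three conclusions (2.15)–(2.17) of Theorem 2.16 in Morvai and Weiss (2021).

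Our first theorem weakens both parts of (1.1). Let

$$\Delta_k=E(f(X_1)|X_{-k}^0)-E(f(X_1)|X_{-\infty}^0).$$

**Theorem 2.3.** *Let $\{X_n\}$ be a stationary process on a finite or countable alphabet with $Ef^2(X_1)<\infty$. Suppose that*

$$\sqrt{\log^*k}\;\Delta_k\to0\tag{2.3}$$

*either almost surely or in $L^1$. Then $m_n$ is asymptotically normal. Moreover, (2.2) holds with $V_n=s_n$, which is computed from the data.*

*Remark 2.4.* Letting $m\to\infty$ in (1.1) gives (2.3) almost surely. The second moment cannot be dropped even for independent variables, where the theorem is the classical central limit theorem. For a finite alphabet, Pinsker's inequality shows that (2.3) holds in $L^1$ whenever the conditional entropy of $X_1$ given $X_{-k}^0$ exceeds the entropy rate by $o(1/\log^*k)$.

*Example 2.5.* Let $\Theta$ be uniform on $[0,1]$ and, given $\Theta$, let the $X_n$ be independent Bernoulli variables with mean $\Theta$. Then $\Delta_k=(1+X_{-k}+\dots+X_0)/(k+3)-\Theta$. Since $\sqrt k\Delta_k$ has a nondegenerate limit distribution, (1.1) fails. On the other hand $E|\Delta_k|=O(k^{-1/2})$, so Theorem 2.3 applies.

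*Remark 2.6.* Morvai (2003) proved that $\lambda_n$ grows like a tower of exponentials for ergodic binary processes of positive entropy. This explains the appearance of $\log^*$. In general, however, $\lambda_n$ may grow only linearly. Lemma 4.4 supplies a substitute valid for every stationary process: the probability that $\log^*\lambda_n<n/8$ and the best guess of $\xi_n$ is wrong is $O(1/n)$.

The second theorem shows that (2.3) is sharp for every estimator.

**Theorem 2.7.** *For every estimator $e_n$ and every $K\ge1$ there is a stationary ergodic binary process such that, almost surely, $\frac14\le P(X_1=1|X_{-\infty}^0)\le\frac34$ and*

$$\sqrt{\log^*k}\;|\Delta_k|\le20K\quad\text{for all }k,\tag{2.4}$$

*and yet*

$$\limsup_{n\to\infty}P\left(\sqrt n\,|e_n-M_n|\ge K\right)\ge\tfrac14 .\tag{2.5}$$

*In particular $e_n$ is not asymptotically normal. If $e_n=m_n$ and $K=4$, the process can be chosen so that $m_n$ is not asymptotically normal along any set of density one.*

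Problem 2 therefore calls for a different estimator. For $n\ge3$, let

$$\lambda_{n-3}=t_{n,0}<t_{n,1}<t_{n,2}<\dots$$

be the right endpoints of the successive, possibly overlapping, occurrences of $w_{n-3}$ in $X_0^\infty$. If $t_{n,n-1}<\lambda_n$, put

$$\hat m_n=\frac1n\sum_{j=0}^{n-1}f(X_{t_{n,j}+1}),\qquad \hat s_n^2=\frac1n\sum_{j=0}^{n-1}\left(f(X_{t_{n,j}+1})-\hat m_n\right)^2 .$$

Otherwise put $\hat m_n=f(\xi_{n-1})$ and $\hat s_n=0$. Both statistics are functions of $w_n$.

*Example 2.8.* If $X_0^{12}=0100010100010$, then $\lambda_1=2$, $\lambda_2=6$ and $\lambda_3=12$, so $m_3=(X_1+X_3+X_7)/3=2/3$. The first three occurrences of $w_0=0$ are at times $0,2,3$, so $\hat m_3=(X_1+X_3+X_4)/3=1/3$.

The third theorem makes no assumption on the dependence in the process.

**Theorem 2.9.** *For every stationary process on a finite or countable alphabet with $Ef^2(X_1)<\infty$ there is a nonrandom set $S$ of positive integers with*

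$$\sum_{n\in S}\frac1n<\infty\tag{2.6}$$

*such that $\hat m_n$ is asymptotically normal along the complement of $S$. Along that complement (2.2) holds with $V_n=\hat s_n$. If (2.3) holds in $L^1$, one may take $S=\emptyset$.*

*Remark 2.10.* By Kronecker's lemma $S$ has density zero. It depends on $f$ and on the law of the process, but it can be avoided without knowing that law. Before observing anything, choose $N_i$ uniformly among the integers in $[2^i,2^{i+1})$. Then $\sum_iP(N_i\in S)\le2\sum_{n\in S}1/n<\infty$. So for each process, and almost every choice of the $N_i$, the estimator $\hat m_n$ is asymptotically normal along the whole sequence $\{N_i\}$.

The last theorem shows that (2.6) cannot be improved.

**Theorem 2.11.** *Let $e_n$ be any estimator, and let $\epsilon_n>0$ satisfy $\sum_n\epsilon_n^2<\infty$. There is a stationary binary process with $\eta>0$ almost surely such that*

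$$|e_n-M_n|/\epsilon_n\to\infty\quad\text{almost surely.}$$

*In particular, for every infinite set $S$ satisfying (2.6) there is such a process for which $\sqrt n\,|e_n-M_n|\to\infty$ almost surely along $S$.*

*Remark 2.12.* We do not claim that the process in Theorem 2.11 is ergodic. Both lower bounds concern estimation at the times $\lambda_n$, and say nothing about other stopping times.

## 3. Proofs

For a word $w$ of length $|w|$ write $P(w)=P(X_1^{|w|}=w)$. If $P(w)>0$ and $E|\varphi(X_1)|<\infty$, put

$$g_\varphi(w)=\sum_{b\in\mathcal X}\varphi(b)\frac{P(wb)}{P(w)},\qquad g=g_f,\qquad p(w)=1-\max_{b\in\mathcal X}\frac{P(wb)}{P(w)} .$$

Let $W_0=\mathcal X$. Given $W_n$, let $W_{n,j}$ consist of the words which begin and end with the same $u\in W_n$ and contain exactly $j+1$ occurrences of $u$. Set $W_{n+1}=W_{n,1}$, and note that $W_{n,0}=W_n$. The members of the sets $W_n$ are the privileged words of Kellendonk, Lenz and Savinien (2013).

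By Lemma 4.1, $w_n$ is the unique prefix of $X_0^\infty$ in $W_n$, and $M_n=g(w_n)$. The past $X_{-\infty}^0$ almost surely has a unique suffix $v_n$ in $W_n$, and the sequences $\{w_n\}$ and $\{v_n\}$ have the same law.

For $A\in\sigma(w_n)$ define

$$\nu_n(A)=E(p(w_n)I_A).$$

We call a sequence of events $A_n\in\sigma(w_n)$ *thin* if $\nu_n(A_n)=O(1/n)$.

### 3.1. Proof of Theorem 2.3

The martingale part of the error is handled by Lemma 4.2. For the bias we use (2.3) when $\lambda_j$ is large, and the near predictability of $\xi_j$ when it is not. Write

$$\sqrt n(m_n-M_n)=\frac1{\sqrt n}\sum_{j<n}(f(\xi_j)-M_j)+\frac1{\sqrt n}\sum_{j<n}(M_j-M_n)=R_n+D_n .$$

By Lemma 4.2, $R_n$ has the limit required in (2.1), and $s_n\to\tilde\eta$ in probability. It remains to show that $D_n\to0$ in probability. We have

$$|D_n|\le\frac1{\sqrt n}\sum_{j<n}|M_j-M_\infty|+\sqrt n\,|M_n-M_\infty|.\tag{3.1}$$

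Let $k_j$ be the least nonnegative integer with $\log^*k_j\ge j/8$. Write $|M_j-M_\infty|=\alpha_j+\beta_j$, where

$$\alpha_j=|M_j-M_\infty|I_{\{\lambda_j\ge k_j\}},\qquad \beta_j=|M_j-M_\infty|I_{\{\lambda_j<k_j\}}.$$

The events $\{\lambda_j<k_j\}$ are thin by Lemma 4.4. Lemma 4.1, Jensen's inequality and Lemma 4.6(a) give

$$\begin{aligned}
E\beta_j&=E\left(|E(f(X_1)|X_{-\infty}^0)-g(v_j)|\,I_{\{|v_j|\le k_j\}}\right)\\
&\le E\left(|f(X_1)-g(v_j)|\,I_{\{|v_j|\le k_j\}}\right)\\
&=E\left(|f(\xi_j)-M_j|\,I_{\{\lambda_j<k_j\}}\right)=o(j^{-1/2}).
\end{aligned}$$

By Lemma 4.1 again, the sequence $\{\alpha_j\}$ has the same law as $\{|\Delta_{|v_j|-1}|I_{\{|v_j|>k_j\}}\}$. If (2.3) holds almost surely, it follows that $\alpha_j=o(j^{-1/2})$ almost surely.

Suppose instead that (2.3) holds in $L^1$. On $\{|v_j|>k_j\}$ the word $v_j$ determines $X_{-k_j}^0$, so on this event

$$\Delta_{|v_j|-1}=\Delta_{k_j}-E(\Delta_{k_j}|v_j).$$

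Thus $E\alpha_j\le2E|\Delta_{k_j}|=o(j^{-1/2})$, and in this case

$$E|M_j-M_\infty|=o(j^{-1/2}).\tag{3.2}$$

For any numerical sequence $a_j=o(j^{-1/2})$ we have $n^{-1/2}\sum_{j<n}a_j+\sqrt n\,a_n\to0$. Hence the contribution of the $\beta_j$ to (3.1) tends to zero in $L^1$, and that of the $\alpha_j$ tends to zero almost surely or in $L^1$. This proves Theorem 2.3. ∎

### 3.2. Proof of Theorem 2.7

We use the binary processes of Lemma 4.7. They have one parameter $\theta(u)$ for each word $u$, which governs the change in $g(u)$ when one more past letter is revealed. We arrange that, for a sparse set of indices $n$, the first letter of $w_n$ moves $g$ away from the estimate.

For a binary word $u$ let $h(u)=P(1u)/P(u)$. If $u$ is nonempty and has last letter $a$, write $u^+=au$. For $n\ge1$ let

$$U_n=\{u:u^+\in W_n\}.$$

A word in $W_n$ begins and ends with the same letter, so it equals $u^+$ for some $u\in U_n$. Words in $U_n$ have length at least $n$. By Lemma 4.1(a), the sets $U_n$ are disjoint, and any sequence has at most two prefixes in $U_n$, one for each last letter.

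Let $T(n)$ be as in Lemma 4.8. We choose integers $n_1<n_2<\dots$ such that, with $\theta_i=22K/\sqrt{n_i}$,

$$\theta_1\le\tfrac14,\qquad n_{i+1}>\max\{4n_i,\,T(2n_i)\}.$$

A further lower bound on $n_{i+1}$ is imposed below. Note that $\theta_{i+1}\le\theta_i/2$.

Call $u$ *$i$-active* if $u\in U_{n_i}$, $|u|\le T(n_i)$, and no proper suffix of $u$ lies in $U_{n_i}$. Such a word has length in $[n_i,T(n_i)]$, and these intervals are disjoint. Set $|\theta(u)|=\theta_i$ for $i$-active words, and $\theta(u)=0$ for all other words. Choose the signs by Lemma 4.7 so that (4.7) holds.

*Ergodicity.* Let $P_i$ be the law obtained by replacing $\theta(u)$ with zero whenever $|u|>T(n_i)$. It depends only on $n_1,\dots,n_i$. By (4.6) it is a Markov chain of finite order with positive transition probabilities, so it is ergodic. Take $n_{i+1}$ so large that, under $P_i$, the relative frequency in $X_1^{n_{i+1}}$ of each word of length at most $i$ has variance at most $1/i$. The final law $P$ agrees with $P_i$ on words of length $n_{i+1}$. Thus under $P$ the limiting frequency of each word has variance zero, and $P$ is ergodic.

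*The rate.* Each word has at most one $i$-active suffix and at most two $i$-active prefixes. Since $g$ and $h$ equal $\frac12$ on the empty word, (4.6) yields

$$|g-\tfrac12|\le\tfrac14\sum_i\theta_i\le\tfrac18,\qquad |h-\tfrac12|\le\tfrac12\sum_i\theta_i\le\tfrac14\tag{3.3}$$

on all words. This gives the stated bounds on $P(X_1=1|X_{-\infty}^0)$. Given $k$, let $i$ be the least index with $T(n_i)>k$. By (4.6),

$$|\Delta_k|\le\frac14\sum_{l\ge i}\theta_l\le\frac{11K}{\sqrt{n_i}} .$$

Also $\log^*k\le\log^*T(n_i)\le3n_i$. This proves (2.4).

*The error.* Let $F_i$ be the event that $X_1^{\lambda_{n_i}}$ is $i$-active. If $|v_{n_i}|\le T(n_i)+1$, then the shortest suffix of $X_{-\infty}^0$ in $U_{n_i}$ exists and is $i$-active. Therefore, by (3.3) and Lemmas 4.1 and 4.8,

$$P(F_i)=\sum_{u\ i\text{-active}}P(u^+)\ge\frac14\sum_{u\ i\text{-active}}P(u)\ge\frac14P(\lambda_{n_i}\le T(n_i))\to\frac14 .$$

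On $F_i$, (4.7) and (3.3) give

$$|e_{n_i}-M_{n_i}|\ge\theta_i\cdot\frac3{16}\cdot\frac14\ge\frac K{\sqrt{n_i}} .$$

This proves (2.5). For a binary process $\tilde\eta\le\frac12$, so asymptotic normality along a set $N$ would imply

$$\limsup_{n\in N}P(\sqrt n\,|e_n-M_n|\ge1)\le2(1-\Phi(2))<0.05.\tag{3.4}$$

Hence $e_n$ is not asymptotically normal.

*The case $e_n=m_n$, $K=4$.* Let $n_i\le n\le2n_i$, and consider the event $F_i\cap\{\lambda_{2n_i}\le T(2n_i)\}$. On it, a proper suffix of $w_n$ of length at least $|w_{n_i}|$ has an $i$-active proper suffix, and its length lies strictly between $n_i$ and $n_{i+1}$. So it is not $l$-active for any $l$, and (4.6) gives $M_n=M_{n_i}$. Consequently, on this event,

$$n(m_n-M_n)=n_i(m_{n_i}-M_{n_i})+\sum_{j=n_i}^{n-1}(\xi_j-M_j).$$

The first term on the right has absolute value at least $4\sqrt{n_i}$. The sum has mean zero and variance at most $n_i/4$, so it exceeds $2\sqrt{n_i}$ in absolute value with probability at most $1/16$. Thus

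$$P(\sqrt n\,|m_n-M_n|\ge1)\ge\tfrac3{16}-o(1)$$

uniformly for $n\in[n_i,2n_i]$. A set of density one meets all but finitely many of these intervals, so (3.4) fails for it. This proves Theorem 2.7. ∎

### 3.3. Proof of Theorem 2.9

The main step is to bound the bias of $\hat m_n$ in terms of $M_n-M_{n-3}$. Let $A_n=\{t_{n,n-1}\ge\lambda_n\}$. This is the event that $w_{n-3}$ occurs at most $n$ times in $w_n$, and it is thin by Lemma 4.5. Put $z_{n,j}=X_0^{t_{n,j}}$ and

$$R_n=\frac1{\sqrt n}\sum_{j<n}\left(f(X_{t_{n,j}+1})-g(z_{n,j})\right),\qquad D_n=\frac1{\sqrt n}\sum_{j<n}\left(g(z_{n,j})-M_n\right).$$

Then

$$\sqrt n(\hat m_n-M_n)=R_n+D_nI_{A_n^c}+\sqrt n\,(f(\xi_{n-1})-M_n)I_{A_n}-R_nI_{A_n}.\tag{3.5}$$

By Lemma 4.2, $R_n$ has the limit required in (2.1). Taking $H=\{\tilde\eta=0\}$ there shows that $R_nI_{\{\tilde\eta=0\}}\to0$ in probability. Together with Lemma 4.6(b), this shows that the last term of (3.5) tends to zero in probability. So does the third term, by Lemma 4.6(a) and (c). Lemmas 4.2 and 4.6(b) also give $\hat s_n\to\tilde\eta$ in probability.

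To bound $D_n$, fix $j<n$. The word $z_{n,j}$ is the prefix of $X_0^\infty$ in $W_{n-3,j}$. Let $y$ be the suffix of $X_{-\infty}^0$ in $W_{n-3,j}$, that is, the shortest suffix containing $j+1$ occurrences of $v_{n-3}$. Let $A'$ be the event that $v_{n-3}$ occurs at most $n$ times in $v_n$.

Outside $A'$, the word $y$ is a suffix of $v_n$ and is determined by $v_n$. So $\{y=u\}\setminus A'\in\sigma(v_n)$ for every word $u$, and $f(X_1)-g(v_n)$ integrates to zero over this event. It follows that

$$\begin{aligned}
g(y)-g(v_{n-3})&=E\left(f(X_1)-g(v_{n-3})\,\middle|\,y\right)\\
&=E\left(g(v_n)-g(v_{n-3})\,\middle|\,y\right)+E\left((f(X_1)-g(v_n))I_{A'}\,\middle|\,y\right).
\end{aligned}$$

Take $L^1$ norms and apply Lemma 4.1 to each term. This gives

$$E|g(z_{n,j})-M_{n-3}|\le E|M_n-M_{n-3}|+E(|f(\xi_n)-M_n|I_{A_n}).$$

The right side does not depend on $j$, so by Lemma 4.6(a)

$$E|D_n|\le2\sqrt n\,E|M_n-M_{n-3}|+o(1).\tag{3.6}$$

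Let $\delta_n=E(M_n-M_{n-3})^2$. By orthogonality of martingale increments, $\sum_{n\ge3}\delta_n\le3Ef^2(X_1)$. Choose positive numbers $c_n\to0$ with $\sum_n\delta_n/c_n<\infty$, and set

$$S=\{n\ge3:n\delta_n>c_n\}.$$

Then $\sum_{n\in S}1/n\le\sum_n\delta_n/c_n<\infty$. Outside $S$, (3.6) gives $E|D_n|\le2\sqrt{c_n}+o(1)\to0$. If (2.3) holds in $L^1$, then (3.2) and (3.6) give $E|D_n|\to0$ along all integers. This proves Theorem 2.9. ∎

### 3.4. Proof of Theorem 2.11

We keep the notation $h$, $u^+$ and $U_n$ of Section 3.2, but now perturb at every index. Choose $0<\theta_n\le\frac12$ with $\sum_n\theta_n^2<\infty$ and $\theta_n/\epsilon_n\to\infty$. Put $|\theta(u)|=\theta_n$ for $u\in U_n$, and $\theta(u)=0$ for all other words. Choose the signs by Lemma 4.7. Since a sequence has at most two prefixes in $U_n$,

$$\sum_uP(u)\theta(u)^2\le2\sum_n\theta_n^2<\infty.\tag{3.7}$$

We first show that the conditional probabilities do not degenerate. Let $y_k=X_{-k+1}^0$, with $y_0$ empty, and put

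$$G_k=g(y_k),\qquad L_k=\theta(y_k)(X_{-k}-h(y_k)).$$

The $L_k$ are martingale differences bounded by $\frac12$, and $\sum_kEL_k^2<\infty$ by (3.7). By (4.6),

$$G_{k+1}=G_k\left(1+(1-G_k)L_k\right),\qquad 1-G_{k+1}=(1-G_k)(1-G_kL_k).$$

The series $\sum(1-G_k)L_k$ and $\sum G_kL_k$ are $L^2$-bounded martingales, so they converge almost surely, as does $\sum L_k^2$. The two corresponding infinite products therefore have positive limits. Hence $P(X_1=1|X_{-\infty}^0)=\lim G_k$ lies in $(0,1)$ almost surely. It follows that $\eta>0$ and, by Lemma 4.1, that $0<M_\infty<1$ almost surely. The same argument, with the second identity in (4.6), shows that $h(X_1^k)$ almost surely has a limit in $(0,1)$.

Now put $u_n=X_1^{\lambda_n}$, so that $w_n=u_n^+$. By (4.7),

$$|e_n-M_n|\ge\theta_n\,g(u_n)(1-g(u_n))\,|X_0-h(u_n)| .$$

By (4.6), $|g(u_n)-M_n|\le\theta_n\to0$. So the factor multiplying $\theta_n$ almost surely has a positive limit, which proves the first assertion. For the second, take $\epsilon_n=n^{-1/2}$ on $S$ and $\epsilon_n=1/n$ elsewhere. This proves Theorem 2.11. ∎

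## 4. Appendix

The first lemma is a version of the duality in Morvai (2003, Lemma 1) and Morvai and Weiss (2021, Lemmas 4.1–4.3), extended to the sets $W_{n,j}$.

**Lemma 4.1.**

*(a) No word of $W_{n,j}$ is a proper prefix or a proper suffix of another. The sets $W_n$ are disjoint.*

*(b) Almost surely, $X_0^\infty$ has a unique prefix $z\in W_{n,j}$ and $X_{-\infty}^0$ has a unique suffix $y\in W_{n,j}$. The pairs $(z,X_{|z|})$ and $(y,X_1)$ have the same law. If $E|\varphi(X_1)|<\infty$, then*

$$E(\varphi(X_{|z|})|z)=g_\varphi(z),\qquad E(\varphi(X_1)|y)=g_\varphi(y).$$

*(c) The sequences $\{w_n\}$ and $\{v_n\}$ have the same law. If $E|\varphi(X_1)|^r<\infty$ with $r\in\{1,2\}$, then $g_\varphi(w_n)$ is a martingale for the filtration $\sigma(w_n)$, and converges almost surely and in $L^r$ to a limit $\Gamma_\varphi$. Countably many such limits have the same joint law as the corresponding variables $E(\varphi(X_1)|X_{-\infty}^0)$.*

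*Proof:* (a) Suppose that no word of $W_n$ is a proper prefix of another, which is true for $n=0$. Let $w,w'\in W_{n,j}$ with $w$ a proper prefix of $w'$. They begin with the same $u\in W_n$, so both end with $u$. Then $w'$ contains more occurrences of $u$ than $w$ does, a contradiction. The case $j=1$ continues the induction, and suffixes are treated symmetrically. For $l<n$, a word of $W_n$ has a proper prefix in $W_l$, so it is not itself in $W_l$.

(b) The prefix exists by Poincaré recurrence. By (a), $\sum_{w\in W_{n,j}}P(w)=1$. The events that $X_{-\infty}^0$ ends with $w$, for $w\in W_{n,j}$, are disjoint by (a), and have probabilities $P(w)$. So exactly one of them occurs almost surely. Both pairs take the value $(w,b)$ with probability $P(wb)$, and the remaining claims follow.

(c) For $l\le n$, the prefix in $W_l$ of a word of $W_n$ is also its suffix in $W_l$. Thus $(w_0,\dots,w_n)$ is the same function of $w_n$ as $(v_0,\dots,v_n)$ is of $v_n$, and (b) gives equality of the laws. Since $\sigma(v_n)\uparrow\sigma(X_{-\infty}^0)$, the rest follows from martingale convergence for $E(\varphi(X_1)|v_n)$. ∎

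In this notation $M_\infty=\Gamma_f$ and $\tilde\eta^2=\Gamma_{f^2}-\Gamma_f^2$.

The next lemma is a martingale central limit theorem of a standard kind (cf. Hall and Heyde, 1980, Chapter 3). We prove it directly by Lindeberg's method, so that both sampling schemes are covered at once.

**Lemma 4.2.** *Let either $\tau_{n,j}=\lambda_j$ for all $n,j$, or $\tau_{n,j}=t_{n,j}$ for all $n,j$. Put*

$$z_{n,j}=X_0^{\tau_{n,j}},\qquad Z_{n,j}=f(X_{\tau_{n,j}+1})-g(z_{n,j}),\qquad R_n=\frac1{\sqrt n}\sum_{j<n}Z_{n,j}.$$

*Then $E(I_He^{\mathrm itR_n})\to E(I_He^{-t^2\tilde\eta^2/2})$ for every real $t$ and every event $H$. The sample variance of the values $f(X_{\tau_{n,j}+1})$, $0\le j<n$, tends to $\tilde\eta^2$ in probability.*

*Proof:* For $(\varphi,r)=(f,2)$ and $(\varphi,r)=(f^2,1)$ we claim that

$$\frac1n\sum_{j<n}E|g_\varphi(z_{n,j})-\Gamma_\varphi|^r\to0.\tag{4.1}$$

For the first scheme this follows from Lemma 4.1(c). For the second, let $y$ be the suffix of the past in $W_{n-3,j}$. Then $g_\varphi(y)-g_\varphi(v_{n-3})$ is the conditional expectation, given $y$, of $E(\varphi(X_1)|X_{-\infty}^0)-g_\varphi(v_{n-3})$. By Lemma 4.1,

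$$\|g_\varphi(z_{n,j})-g_\varphi(w_{n-3})\|_r\le\|\Gamma_\varphi-g_\varphi(w_{n-3})\|_r\to0$$

uniformly in $j$, which proves (4.1).

Each $X_{\tau_{n,j}+1}$ has the law of $X_1$ and is a function of $z_{n,j+1}$. For $\varphi=f$ and $\varphi=f^2$, the average over $j<n$ of the martingale differences $\varphi(X_{\tau_{n,j}+1})-g_\varphi(z_{n,j})$ tends to zero in $L^1$. To see this, truncate $\varphi$ at a fixed level. The bounded part is handled by orthogonality, and the remainder has uniformly small $L^1$ norm. With (4.1), this proves the assertion about the sample variance.

The family $\{Z_{n,j}^2\}$ is uniformly integrable, since $Z_{n,j}^2$ is at most twice the sum of $f^2(X_{\tau_{n,j}+1})$ and a conditional expectation of that variable. By (4.1), the conditional variances $\sigma_{n,j}^2=E(Z_{n,j}^2|z_{n,j})$ satisfy $\frac1n\sum_{j<n}E|\sigma_{n,j}^2-\tilde\eta^2|\to0$.

Fix $m$, an event $H\in\sigma(w_m)$, and a bounded nonnegative function $V$ of $w_m$. For $n\ge m+3$ and $m\le k\le n$, the word $z_{n,k}$ determines $w_m$. Put

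$$\phi_k=E\left(I_H\exp\left(\frac{\mathrm it}{\sqrt n}\sum_{m\le j<k}Z_{n,j}-\frac{t^2V(n-k)}{2n}\right)\right).$$

Conditioning on $z_{n,k}$ and using Taylor's formula, we obtain

$$|\phi_{k+1}-\phi_k|\le\frac{t^2}nE\left(Z_{n,k}^2\min\left\{1,\frac{|tZ_{n,k}|}{\sqrt n}\right\}\right)+\frac{t^2}{2n}E|\sigma_{n,k}^2-V|+\frac{t^4\|V\|_\infty^2}{8n^2}.$$

Sum over $m\le k<n$. The first terms contribute $o(1)$ by uniform integrability, and the first $m$ summands of $R_n$ are negligible. Hence

$$\limsup_{n\to\infty}\left|E(I_He^{\mathrm itR_n})-E(I_He^{-t^2\tilde\eta^2/2})\right|\le t^2E|\tilde\eta^2-V| .$$

With $H$ fixed, the right side can be made arbitrarily small by increasing $m$ and choosing $V$. By approximation, $I_H$ may then be replaced by any bounded $\sigma(X_0^\infty)$-measurable variable. For a general event $H$, use the variable $P(H|X_0^\infty)$. ∎

We record two properties of $\nu_n$. If $A\in\sigma(w_n)$ and $\gamma$ is any map from words to letters, then

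$$\nu_n(A)\le P(A\cap\{\xi_n\ne\gamma(w_n)\}),\tag{4.2}$$

with equality when $\gamma$ selects a most likely next letter. Also, by Lemma 4.1(c), $p(w_n)$ is an infimum of countably many bounded martingales, and so is a supermartingale. Thus

$$\nu_n(A)\le\nu_j(A)\qquad\text{for }j\le n\text{ and }A\in\sigma(w_j).\tag{4.3}$$

The counting argument in the next lemma adapts the one used by Kärkkäinen, Manzini and Puglisi (2009) to bound the sum of the irreducible longest common prefix values of a string.

**Lemma 4.3.** *For all $j\ge0$ and all real $k,T\ge1$,*

$$\nu_{j+1}\left(|w_j|\ge k,\ |w_{j+1}|\le T\right)\le\frac{4\log_2(2T)}k .$$

*Proof:* Rounding $k$ up and $T$ down, we may assume that both are integers. Let

$$F=\{|w_j|\ge k,\ |w_{j+1}|\le T,\ \xi_j\ne\xi_{j+1}\}.$$

Since $\xi_j$ is a function of $w_{j+1}$, by (4.2) it suffices to bound $P(F)$.

Let $c(u)$ be the number of occurrences of $u$ in $X_0^{2T-1}$. Call an interval $[r,t]\subset[0,2T-2]$ *light* if $c(X_r^{t+1})\le c(X_r^t)/2$. For fixed $r$, the numbers $c(X_r^t)$ are nonincreasing in $t$ and lie between $1$ and $2T$. So there are at most $2T\log_2(2T)$ light intervals in all.

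Suppose that $0\le s<T$ and that $F$ occurs for the shifted sequence $X_s^\infty$. Let $t<t'\le2T-2$ be the right endpoints of its prefixes in $W_j$ and $W_{j+1}$. For each $1\le\ell\le k$, the intervals of length $\ell$ ending at $t$ and at $t'$ carry the same word, followed by different letters. Hence at least one of these two intervals is light.

By Lemma 4.1(a), the maps $s\mapsto t$ and $s\mapsto t'$ are injective. A given light interval therefore arises from at most two pairs $(s,\ell)$. So the number of such $s$ is at most $4T\log_2(2T)/k$. Its expectation is $TP(F)$, by stationarity. ∎

**Lemma 4.4.** *For every stationary process and every $n\ge32$,*

$$\nu_n\left(\log^*\lambda_n<n/8\right)\le\frac{11}{\lfloor n/4\rfloor}.$$

*Proof:* Put $m=\lfloor n/4\rfloor\ge8$. We first obtain quadratic growth, and then iterate Lemma 4.3.

The return times $r_j=\lambda_{j+1}-\lambda_j$ are nondecreasing, since $w_j$ is a prefix of $w_{j+1}$. They satisfy $X_{i+r_j}=X_i$ for $0\le i\le\lambda_j$. If $r_{j+1}\le\lambda_j+1$, then with $i=\lambda_j+1-r_{j+1}$ we get

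$$\xi_j=X_{i+r_{j+1}}=X_i=X_{i+r_j}=X_{i+r_j+r_{j+1}}=\xi_{j+1}.$$

(This is the usual argument for a word with two periods; cf. Fine and Wilf, 1965.) Thus $\xi_j\ne\xi_{j+1}$ implies $r_{j+1}>j$. If $\xi_m,\dots,\xi_{2m}$ are not all equal, it follows that $r_{2m}>m$, and so $\lambda_{3m}>m^2$.

For $j>m$ let $C_j=\{\xi_m=\dots=\xi_{j-1}\}\in\sigma(w_j)$. We have shown that $\{\lambda_{3m}\le m^2\}\subset C_j$ for $m<j\le2m$. For these $j$, (4.3) and (4.2) give

$$\nu_n(\lambda_{3m}\le m^2)\le\nu_j(C_j)\le P(C_j)-P(C_{j+1}).$$

Summing over $j$ yields

$$\nu_n(\lambda_{3m}\le m^2)\le1/m.\tag{4.4}$$

Now let $a_0=m$ and $a_{i+1}=2^{a_i/2}$. Since $m\ge8$, we have $a_{i+1}\ge2a_i$, and hence $a_{i+2}\ge2^{a_i}$. For $0\le i<m$, Lemma 4.3 and (4.3) give

$$\nu_n\left(|w_{3m+i}|\ge a_i^2,\ |w_{3m+i+1}|<a_{i+1}^2\right)\le\frac{4(1+a_i)}{a_i^2}\le\frac5{2^im}.$$

Adding these bounds to (4.4), we get $\nu_n(|w_{4m}|<a_m^2)\le11/m$. Outside this event $\lambda_n\ge a_m^2-1\ge a_m$, and

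$$\log^*a_m\ge\lfloor m/2\rfloor+\log^*8\ge n/8 .$$

This proves the lemma. ∎

**Lemma 4.5.** *The events $A_n=\{w_{n-3}\text{ occurs at most }n\text{ times in }w_n\}$ are thin.*

*Proof:* First, the events

$$B_n=\{|w_{n-1}|<n^2\}\cup\{|w_n|<3|w_{n-1}|\}$$

are thin. For $\{|w_{n-1}|<n^2\}$ this follows from Lemma 4.4 and (4.3). For $k=2^in^2$ with $i\ge0$, Lemma 4.3 gives

$$\nu_n\left(k\le|w_{n-1}|<2k,\ |w_n|<3|w_{n-1}|\right)\le\frac{4\log_2(12k)}k,$$

and the sum over $i$ is $O(n^{-2}\log n)$. By (4.3), it remains to bound $\nu_n(A_n\setminus(B_{n-2}\cup B_{n-1}))$. Let $n\ge5$.

For $w\in W_n$, let $\ell_1,\ell_2,\ell_3$ be the lengths of its prefixes in $W_{n-1},W_{n-2},W_{n-3}$. These prefixes are also suffixes of $w$. Let $\mathcal C_k$ be the set of $w\in W_n$ which contain their prefix of length $\ell_3$ at most $n$ times and satisfy

$$k\le\ell_2<2k,\qquad 3\ell_3\le\ell_2,\qquad 3\ell_2\le\ell_1 .$$

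On $A_n\setminus(B_{n-2}\cup B_{n-1})$ we have $|w_{n-2}|\ge3(n-2)^2\ge n^2$. So on this event $w_n\in\mathcal C_k$ for some $k=2^in^2$. It suffices to prove

$$\nu_n(w_n\in\mathcal C_k)\le2n/k,\tag{4.5}$$

since these bounds sum to $4/n$.

For a time $t$, let $J_t$ be the integer interval $(t-2k,t]$. Let $\rho(t)$ be the least $\rho\ge1$ such that $X_{s-\rho}=X_s$ for all $s\in J_t$. Suppose that $X_{-\infty}^t$ ends with some $w\in\mathcal C_k$. Since $\ell_1\ge3k$, we have $\rho(t)\le|w|-\ell_1$, and $X_{t+1-\rho(t)}$ is a function of $w$. Call $t$ *bad* if $X_{-\infty}^t$ ends with a word of $\mathcal C_k$ and $X_{t+1}\ne X_{t+1-\rho(t)}$. By (4.2) and Lemma 4.1(b),

$$\nu_n(w_n\in\mathcal C_k)\le P(0\text{ is bad}).$$

Let $t_1<\dots<t_q=t$ be bad times with $t-t_1\le k/2$. We claim that $q\le n$. Let $w\in\mathcal C_k$ be the word ending at $t$, with associated lengths $\ell_1,\ell_2,\ell_3$. We make three observations.

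1. The shifts $\rho(t_i)$ are distinct. Indeed, for $i<l$ we have $t_i+1\in J_{t_l}$, so $X_{t_i+1-\rho(t_l)}=X_{t_i+1}\ne X_{t_i+1-\rho(t_i)}$.

2. Each $\rho(t_i)$ is at most $|w|-\ell_1$. Indeed, $J_{t_i}\subset(t-\ell_1,t]$, and the block on the latter interval also occurs $|w|-\ell_1$ places to the left.

3. The interval $Q=(t-\ell_2,\,t-\ell_2+\ell_3]$ carries the prefix of $w$ of length $\ell_3$, and $Q\subset J_{t_i}$ for every $i$. The inclusion holds because $\ell_2<2k$ and $\ell_2-\ell_3\ge2k/3\ge t-t_i$.

The intervals $Q-\rho(t_i)$ therefore give $q$ distinct occurrences of this prefix, all within $(t-|w|,t]$. Since $w\in\mathcal C_k$, the claim follows.

Thus any $\lfloor k/2\rfloor+1$ consecutive times include at most $n$ bad ones. By stationarity $P(0\text{ is bad})\le2n/k$, which proves (4.5). ∎

**Lemma 4.6.** *If the events $A_n\in\sigma(w_n)$ are thin, then*

*(a) $E(|f(\xi_n)-M_n|I_{A_n})=o(n^{-1/2})$;*

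*(b) $P(A_n\cap\{\tilde\eta>0\})\to0$;*

*(c) $P(A_n\cap\{\xi_{n-1}\ne\xi_n\})\to0$.*

*Proof:* Let $b_n$ be a most likely value of $\xi_n$ given $w_n$, and let $F_n=A_n\cap\{\xi_n\ne b_n\}$. Then $P(F_n)=\nu_n(A_n)=O(1/n)$.

The variable $Z_n=f(\xi_n)-M_n$ has conditional mean zero given $w_n$, and on $\{\xi_n=b_n\}$ it equals a function of $w_n$. Hence

$$E(|Z_n|I_{\{\xi_n=b_n\}}|w_n)=\left|E(Z_nI_{\{\xi_n\ne b_n\}}|w_n)\right| .$$

It follows that

$$E(|Z_n|I_{A_n})\le2E(|Z_n|I_{F_n})\le2\sqrt{P(F_n)\,E(Z_n^2I_{F_n})}.$$

The $Z_n^2$ are uniformly integrable, as in Lemma 4.2, so $E(Z_n^2I_{F_n})\to0$. This proves (a).

By Lemma 4.1(c), the probabilities $P(\xi_n=b|w_n)$, $b\in\mathcal X$, converge almost surely to the entries of a probability vector $\pi$, and $\tilde\eta^2$ is the variance of $f$ under $\pi$. By Scheffé's lemma, $p(w_n)\to p_\infty=1-\max_b\pi(b)$ almost surely. Thinness then gives $E(p_\infty I_{A_n})\to0$, and so $P(A_n\cap\{p_\infty>0\})\to0$.

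On $\{p_\infty=0\}$ the vector $\pi$ is a point mass. There $\tilde\eta=0$, which proves (b), and $b_n$ is eventually constant. For every $\epsilon>0$,

$$P(p_\infty=0,\ \xi_n\ne b_n)\le\epsilon+P(p_\infty=0,\ p(w_n)>\epsilon)=\epsilon+o(1).$$

Thus $P(p_\infty=0,\ \xi_{n-1}\ne\xi_n)\to0$, which proves (c). ∎

The next lemma builds a stationary law one block length at a time. Given the middle of a block, its two end letters are coupled in the Farlie–Gumbel–Morgenstern form. Recall that for binary words $g(u)=P(u1)/P(u)$ and $h(u)=P(1u)/P(u)$.

**Lemma 4.7.** *Let $\theta$ map binary words, including the empty word $\emptyset$, to $[-\frac12,\frac12]$. The values $P(\emptyset)=1$, $P(0)=P(1)=\frac12$ and the recursion*

$$P(aub)=\frac{P(au)P(ub)}{P(u)}\Big(1+\theta(u)(a-h(u))(b-g(u))\Big),\qquad a,b\in\{0,1\},$$

*define a stationary binary process in which every word has positive probability. The probabilities of words of length at most $\ell+1$ depend only on the values $\theta(u)$ with $|u|<\ell$. Furthermore,*

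$$\begin{aligned}
g(au)&=g(u)+\theta(u)g(u)(1-g(u))(a-h(u)),\\
h(ub)&=h(u)+\theta(u)h(u)(1-h(u))(b-g(u)).
\end{aligned}\tag{4.6}$$

*Given a real function $e$ on words and the magnitudes $|\theta(u)|$, the signs can be chosen in order of increasing length so that, for every nonempty word $u$ with last letter $a$,*

$$|e(au)-g(au)|\ge|\theta(u)|\,g(u)(1-g(u))\,|a-h(u)|.\tag{4.7}$$

*Proof:* We use induction on the length. Positivity is preserved because the last factor in the recursion is at least $\frac12$. The identities

$$\sum_bP(ub)(b-g(u))=0,\qquad\sum_aP(au)(a-h(u))=0$$

give $\sum_bP(aub)=P(au)$ and $\sum_aP(aub)=P(ub)$. Kolmogorov's extension theorem now gives a stationary law. The assertion about dependence on $\theta$ is immediate from the recursion, and (4.6) follows by putting $b=1$ or $a=1$ in it.

When the sign of $\theta(u)$ is to be chosen, $g(u)$ and $h(u)$ are already determined. By (4.6), the two possible values of $g(au)$ are $g(u)\pm d$, where $d$ is the right side of (4.7). At least one of them is at distance $d$ or more from $e(au)$. Choose the corresponding sign, taking the positive one if both work. ∎

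**Lemma 4.8.** *There is an increasing sequence of integers $T(n)\ge n$, $n\ge3$, such that $\log^*T(n)\le3n$ and $P(\lambda_n>T(n))\le2^{1-n}$ for every stationary binary process.*

*Proof:* Put $k_0=n$, $k_{j+1}=k_j+4^{k_j}$ and $T(n)=k_n$. Since $k+4^k\le2^{2^k}$ for $k\ge3$, we have $\log^*T(n)\le2n+\log^*n\le3n$.

By the recurrence theorem of Kac (1947), for a stationary process the integral over any event of the first return time to that event is at most one. So the first return time of the block $X_0^{k-1}$ has expectation at most $2^k$. If $\lambda_j<k_j$, then $\lambda_{j+1}-\lambda_j$ is at most the return time of $X_0^{k_j-1}$. Markov's inequality gives

$$P(\lambda_j<k_j,\ \lambda_{j+1}\ge k_{j+1})\le2^{-k_j}.$$

Since $\lambda_0<k_0$, summing over $j<n$ completes the proof. ∎
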